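\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{The Sample Complexity of Proper Linear Prediction\\
with the Squared Loss, in Every Norm}
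\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax excess risk of proper agnostic learning with the
squared loss, for every compact convex class of linear predictors containing
the origin and every norm on the instances. The predictions may exceed the
target values by an arbitrary factor. The answer is a single offset Rademacher
complexity, in which an adversary distributes a budget of noise among the
examples. It is tight up to universal constants in expectation, and, with one
explicit additional term, at every confidence level. It is attained by a
recursive average of weighted least squares solutions. As applications, we
obtain the rates for all $\ell_p$ balls and for polynomially decaying
ellipsoids.
\end{abstract}

\section{Introduction}

Fitting a constrained linear predictor under the squared loss is a basic task
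in statistics and machine learning. We ask how much data it requires when
nothing is known about the distribution except its range.

Formally, let $\Wcal\subset\reals^d$ be a compact convex set of predictors
containing $\mathbf{0}$. Let $\Xcal=-\Xcal\subset\reals^d$ be a compact convex
set of instances, such as the unit ball of an arbitrary norm. An algorithm
receives $m$ i.i.d.\ examples from an unknown distribution on
$\Xcal\times[-Y,Y]$. It may be randomized, and it must be \emph{proper},
meaning that its output $\hat{\bw}$ lies in $\Wcal$. The risk and the excess
risk are
\[
R(\bw)=\E[(\inner{\bw,\bx}-y)^2],\qquad \Ecal(\bw)=R(\bw)-R(\bw^*),
\]
where $\bw^*$ minimizes $R$ over $\Wcal$. We write $V_m$ for the minimax value
of $\E[\Ecal(\hat\bw)]$. We write $V_{m,\delta}$ for the infimum of all
$\varepsilon$ such that some algorithm has
$\Pr(\Ecal(\hat\bw)>\varepsilon)\leq\delta$ under every distribution. The
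problem has two scales: the bound $Y>0$ on the target values, and the largest
possible prediction
\[
B=\max_{\bw\in\Wcal,\,\bx\in\Xcal}\inner{\bw,\bx}.
\]

\citet{shamir} pointed out that $B$ is often much larger than $Y$, and that the
two scales play different roles. For Euclidean balls and $B\geq 2Y$, he proved
\begin{equation}\label{eq:shamir}
V_m~\gtrsim~\min\left\{Y^2,\frac{B^2+dY^2}{m},\frac{BY}{\sqrt m}\right\},
\end{equation}
and conjectured that empirical risk minimization (ERM) matches this bound.
(Throughout, $\lesssim,\gtrsim,\asymp$ hide universal constants, and
$\norm{\cdot}$ is the Euclidean norm.) Our goal is to determine $V_m$ and
$V_{m,\delta}$ for all $\Wcal$, $\Xcal$ and $B\geq Y$. The earlier results that
we know of leave this open, for the following reasons:
\begin{itemize}
\item \emph{A Gap in the Euclidean Case:} The last term of \eqref{eq:shamir} is
  attained by mirror descent \citep{sst}, and exp-concavity gives
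  $\Ocal(dB^2/m)$ \citep{kl}. \citet{vz} disproved the conjecture, by showing
  that ERM can have excess risk of order $d^{3/2}/m$ when $Y=1$ and
  $B\asymp\sqrt d$. They traced this to large residuals at points of high
  leverage. Their lower bound concerns one algorithm, and leaves the minimax
  rate between $(B^2+dY^2)/m$ and $dB^2/m$.
\item \emph{Improper Predictors:} Non-linear predictors achieve
  $\Ocal(dY^2/m)$ regardless of $B$ \citep{fw,mvz}. This does not tell us how
  well one can do within $\Wcal$.
\item \emph{A Single Scale:} The rates for convex aggregation
  \citep{tsybakov,lecue}, and those for classes with a given entropy
  \citep{rst}, treat $B/Y$ as a constant. The lower bounds also apply only to
  particular classes.
\item \emph{Complexities without Matching Bounds:} For general convex classes,
  ERM is controlled by a multiplier process and a quadratic process
  \citep{mendelson}. The closest work to ours is \citet{lrs}, who bound the
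  excess risk by the offset Rademacher complexity introduced in \citet{rs}.
  They handle the quadratic process either by contraction, which can lose
  powers of $B/Y$, or by a distributional assumption. Their lower bound
  (Theorem 13 there) is a difference of two offset complexities with a constant
  noise level, and need not match the upper bound.
\end{itemize}

\section{Main Result}

Let $\epsilon_1,\epsilon_2,\ldots$ be independent uniform signs, and define
\begin{equation}\label{eq:C}
\Ccal_m~=~\sup~\E\left[\max_{\bw\in\Wcal}~\frac1m\sum_{i=1}^m
\Big(2\epsilon_i\sigma_i\inner{\bw-\bv,\bx_i}-\inner{\bw-\bv,\bx_i}^2\Big)\right].
\end{equation}
The supremum is over centers $\bv\in\Wcal$, instances
$\bx_1,\ldots,\bx_m\in\Xcal$, and noise levels $\sigma\in\reals^m$ such that
\[
\max_i|\sigma_i|\leq B\qquad\text{and}\qquad\frac1m\sum_{i=1}^m\sigma_i^2\leq Y^2 .
\]
The usual offset complexity has $\sigma_i=Y$ for all $i$. Here the same total
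noise may be concentrated on a few examples, up to the level $B$.

\begin{theorem}\label{thm:main}
For any dimension $d$, sample size $m$, sets $\Wcal,\Xcal$ as above, target
value bound $0<Y\leq B$, and $\delta\in(0,1/4]$,
\[
V_m~\asymp~\Ccal_m\qquad\text{and}\qquad
V_{m,\delta}~\asymp~\min\left\{Y^2,~\Ccal_m+\frac{B^2\log(1/\delta)}{m}\right\}.
\]
\end{theorem}

The two directions use different ideas:
\begin{itemize}
\item The residual $y-\inner{\bw^*,\bx}$ is at most $2B$ in magnitude and has
  second moment at most $Y^2$. Hence $\Ccal_m$ bounds the multiplier process,
  and the upper bound says that the quadratic process costs nothing further.
  For ERM that process does have a cost: some minimizers have excess risk of
  order $B^2\log(m)/m$ on noiseless Euclidean data
  \citep[Proposition 2.3]{vz}. We avoid it by averaging polynomially many
  weighted least squares solutions. The recursion is inspired by the majority
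  votes of \citet{simon} and \citet{hanneke} for realizable classification; see
  \citet{montasser} for a related use of averaging.
\item The lower bound says that \emph{every} noise profile in \eqref{eq:C} can
  be imposed on a proper algorithm, although the target values are bounded by
  $Y$. We use one direction to force a large prediction, as in the
  one-dimensional example of \citet{shamir}. Perturbing the instances along
  this direction then acts as noise of magnitude up to $B$ on all the other
  directions.
\end{itemize}

The complexity can be evaluated explicitly in standard geometries.

\begin{corollary}\label{cor:rates}
Let $B\geq Y$.
\begin{enumerate}
\item Let $\Wcal=\{\norm{\bw}_p\leq B\}$ and $\Xcal=\{\norm{\bx}_q\leq1\}$,
  where $1\leq p\leq\infty$ and $1/p+1/q=1$. Then, uniformly in $p$,
  \[
  V_m\asymp\min\left\{Y^2,\frac{dB^2}{m},\frac{\kappa BY}{\sqrt m}\right\},
  \qquad
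  \kappa=\begin{cases}
  \sqrt{\min\left\{q,\log\left(e+\frac{dB}{Y\sqrt m}\right)\right\}}&p<2,\\[4pt]
  \min\{d,m\}^{1/2-1/p}&p\geq2.
  \end{cases}
  \]
\item Let $\Wcal=\{\norm{\bw}\leq B\}$ and
  $\Xcal=\{\sum_j j^{2s-1}x_j^2\leq1\}$, where $s\geq1/2$ and
  $d\geq m\geq B^2/Y^2$. Then, uniformly in $s$,
  \[
  V_m\asymp Y^{\frac{2}{2s+1}}\left(\frac{B^2}{m}\right)^{\frac{2s}{2s+1}}.
  \]
\end{enumerate}
\end{corollary}

We note two consequences. First, the case $p=2$ shows that no proper algorithm
attains \eqref{eq:shamir} in general. Second, the scales $B$ and $Y$ trade
places compared with classical regression at noise level $Y$. The parametric
rate $dY^2/m$ becomes $dB^2/m$. Likewise, the rate in part 2 is the familiar
nonparametric rate $B^{2/(2s+1)}(Y^2/m)^{2s/(2s+1)}$ with $B$ and $Y$
exchanged.

Our lower bound uses the requirement $\hat\bw\in\Wcal$, whereas
\eqref{eq:shamir} was stated for arbitrary linear outputs. It also needs some
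assumption on $\Xcal$, such as convexity. For example, if $\Wcal$ is a
Euclidean ball and all instances are standard basis vectors, one can restrict
attention to $\Wcal\cap[-Y,Y]^d$, and large predictions never arise. We have
not optimized any of the constants below.

\section{Proof of \thmref{thm:main}}

The proof consists of an upper bound (\thmref{thm:upper}) and two lower bounds
(\thmref{thm:one} and \thmref{thm:lower}), which we combine at the end of the
section.

We first set up notation. For a compact convex $K\subset\reals^n$ containing
$0$, let
\[
\omega_K(e)=\max_{u\in K}\left(2\inner{e,u}-\norm{u}^2\right),\qquad
\Omega_K(\sigma)=\E[\omega_K(\epsilon\sigma)],
\]
where $\epsilon\sigma=(\epsilon_i\sigma_i)_{i\le n}$. The \emph{trace} with
center $\bv\in\Wcal$ and instances $\bx_1,\ldots,\bx_n\in\Xcal$ is the set
$K=\{(\inner{\bw-\bv,\bx_i})_{i\leq n}:\bw\in\Wcal\}$, and $n$ is its length.
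A pair $(K,\sigma)$ is \emph{admissible} if $K$ is a trace of length at most
$m$, $\norm{\sigma}_\infty\leq B$, and $\norm{\sigma}^2\leq mY^2$. Put
\[
G=m\,\Ccal_m,\qquad \rho=\frac{G}{mY^2}.
\]
Since a trace can be padded with zero instances, $G$ is the supremum of
$\Omega_K(\sigma)$ over admissible pairs. Finally, fix $\bw_0\in\Wcal$ and
$\bx_0\in\Xcal$ with $\inner{\bw_0,\bx_0}=B$.

\begin{lemma}\label{lem:basic}
Let $K\subset\reals^n$ be a compact convex set containing $0$.
\begin{enumerate}
\item[(a)] The maximizer $\hat u$ in $\omega_K(e)$ satisfies
  $\norm{\hat u}^2\leq\omega_K(e)\leq2\inner{e,\hat u}$. Also,
  $\omega_K(\tau e)\leq\tau^2\omega_K(e)$ for $\tau\geq1$.
\item[(b)] The variable $Z=\omega_K(\epsilon\sigma)$ satisfies
  $\mathrm{Var}(Z)\leq8\norm{\sigma}_\infty^2\E Z$, and
  $\log\E e^{\lambda Z}\leq2\lambda\E Z$ for
  $0\leq\lambda\leq1/(16\norm{\sigma}_\infty^2)$.
\item[(c)] If $K$ is a trace, $\tau\geq 1$ and
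  $\norm{\sigma}_\infty\leq\tau B$, then
  $\Omega_K(\sigma)\leq\tau^2\lceil n/m\rceil G+\rho\norm{\sigma}^2$.
\item[(d)] Let $(\tilde K,\tilde\sigma)$ be obtained from $(K,\sigma)$ by
  repeating each coordinate $r$ times. For any $K$-valued function $u$ of
  $\epsilon$,
  \[
  \Omega_{\tilde K}(\tilde\sigma)\geq2\mu_r\E\inner{\epsilon\sigma,u}-r\,\E\norm{u}^2,
  \qquad\text{where}\quad\mu_r=\E|\epsilon_1+\cdots+\epsilon_r|\geq\sqrt r/2.
  \]
\item[(e)] $\frac12\min\{B^2,mY^2\}\leq G\leq mY^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The maximizer is the projection of $e$ on $K$. Since $0\in K$, we have
$\inner{e-\hat u,\hat u}\geq0$, which gives $\omega_K(e)\geq\norm{\hat u}^2$.
The bound $\omega_K(e)\leq2\inner{e,\hat u}$ is immediate. Moreover,
$\omega_K(\tau e)=\tau^2\omega_{K/\tau}(e)$ and $K/\tau\subseteq K$.

(b) We use a self-bounding argument, as \citet{krv} do for offset processes.
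Let $Z^{(i)}$ be the value of $Z$ after resampling $\epsilon_i$, and let
$V_+=\sum_i\E[(Z-Z^{(i)})_+^2\mid\epsilon]$. Flipping $\epsilon_i$ decreases
$Z$ by at most $4|\sigma_i\hat u_i|$, so by (a), $V_+\leq aZ$ with
$a=8\norm{\sigma}_\infty^2$. The Efron--Stein inequality gives
$\mathrm{Var}(Z)\leq\E V_+$. By \citet[Theorem 5]{blm}, a function of
independent variables with $V_+\leq aZ$ satisfies
$\log\E e^{\lambda(Z-\E Z)}\leq\frac{a\lambda^2}{1-a\lambda}\E Z$ for
$0<\lambda<1/a$. This is at most $\lambda\E Z$ when $a\lambda\leq1/2$.

(c) Split the coordinates into $\lceil n/m\rceil$ blocks of size at most $m$,
and maximize over each block separately. A block with noise levels $\sigma'$
becomes admissible after dividing $\sigma'$ by
$\max\{\tau,\norm{\sigma'}/(Y\sqrt m)\}$. By (a), it contributes at most
$\tau^2G+\rho\norm{\sigma'}^2$.

(d) The sum of the $r$ signs attached to coordinate $i$ is distributed as
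$\epsilon_iS_i$, where $S_i\geq0$ is independent of $\epsilon$ and has mean
$\mu_r$. Now substitute $u(\epsilon)$ for the maximizer. Comparing the second
and fourth moments of $S_i$ by H\"older's inequality gives
$\mu_r\geq\sqrt{r/3}$.

(e) The upper bound holds because $\omega_K(e)\leq\norm{e}^2$. For the lower
bound, take center $\mathbf{0}$, the single instance $\bx_0$, and
$\sigma=\min\{B,Y\sqrt m\}$. The trace contains $[0,B]$, so
$\omega_K(\sigma)=\sigma^2$ and $\omega_K(-\sigma)\geq0$.
\end{proof}

We now describe the algorithm. For a continuous convex function $\phi$ on
$\Wcal$, we define a predictor $A_n(\phi)\in\Wcal$, which uses the first $n$
examples and aims to make $R+\phi$ small.
\begin{itemize}
\item If $n<32$, then $A_n(\phi)$ is the minimum-norm minimizer of $\phi$ over
  $\Wcal$.
\item Otherwise, let $t=\lfloor n/32\rfloor$. Let $T$ consist of examples
  $n-t+1,\ldots,n$, and let $R_T$ be the average squared loss on $T$. Set
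  \[
  A_n(\phi)=\tfrac34\,A_{n-t}\left(\tfrac{12}{13}\phi\right)
  +\tfrac14\,A_{n-t}\left(2\phi+R_T\right).
  \]
\end{itemize}
The output is $A_m(0)$. The recursion has depth $\Ocal(\log m)$, so this is a
convex combination of $m^{\Ocal(1)}$ weighted least squares solutions over
$\Wcal$. It does not need to know $\Xcal$, $Y$ or $\delta$.

\begin{theorem}\label{thm:upper}
Suppose that $\Ccal_m\leq Y^2/64$, and let $\hat\bw=A_m(0)$. For any
distribution, $\E[\Ecal(\hat\bw)]\leq12000\,\Ccal_m$. Moreover, for any
$\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Ecal(\hat\bw)\leq12000\,\Ccal_m+2^{17}\,\frac{B^2\log(1/\delta)}{m}.
\]
\end{theorem}
\begin{proof}
Let $\Delta_\phi(\bw)=\phi(\bw)-\phi(\bw^*)+\Ecal(\bw)$ and
$\lambda_0=2^{-17}B^{-2}$. We show by induction on $n\leq m$ that for every
fixed continuous convex $\phi$,
\begin{equation}\label{eq:ind}
\log\E\exp\big(\lambda_0\,n\,\Delta_\phi(A_n(\phi))\big)\leq12000\,\lambda_0G.
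\end{equation}
Taking $n=m$ and $\phi=0$, the theorem then follows from Jensen's and Markov's
inequalities.

Since $\rho\leq1/64$, \lemref{lem:basic}(e) implies $G\geq B^2/2$. All losses
lie in $[0,4B^2]$. Hence for $n<32$ we have
$n\Delta_\phi(A_n(\phi))\leq128B^2\leq256G$, and \eqref{eq:ind} holds.

Now let $n\geq32$. Let $\bw_1,\bw_2$ be the outputs of the two recursive calls,
and put
\[
\Delta_1=\Delta_{\frac{12}{13}\phi}(\bw_1),\qquad
\Delta_2=\Delta_{2\phi+R_T}(\bw_2),\qquad J=R-R_T .
\]
The idea is that $\bw_1$ does not depend on $T$. We may therefore expand the
generalization gap of $\bw_2$ around $\bw_1$, and the quadratic term of this
expansion is paid for by the gain from averaging. From the definitions,
\[
\Delta_\phi(\bw_1)=\tfrac{13}{12}\Delta_1-\tfrac1{12}\Ecal(\bw_1),\qquad
\Delta_\phi(\bw_2)=\tfrac12\Delta_2+\tfrac12\big(J(\bw_2)-J(\bw^*)\big).
\]
Write $P$ for expectation over a fresh example, and $P_T$ for the average over
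$T$. Define the functions $a=\inner{\bw_1,\bx}-y$ and
$u_{\bw}=\inner{\bw-\bw_1,\bx}$ of an example $(\bx,y)$. Then
\begin{align*}
R\left(\tfrac34\bw_1+\tfrac14\bw_2\right)
&=\tfrac34R(\bw_1)+\tfrac14R(\bw_2)-\tfrac3{16}Pu_{\bw_2}^2,\\
J(\bw_2)-J(\bw_1)&=2(P-P_T)(au_{\bw_2})+Pu_{\bw_2}^2-P_Tu_{\bw_2}^2 .
\end{align*}
Combining these four identities with the convexity of $\phi$ gives
\begin{equation}\label{eq:rec}
\Delta_\phi(A_n(\phi))\leq\tfrac{13}{16}\Delta_1+\tfrac{2}{16}\Delta_2+\tfrac1{16}\Xi,
\qquad \Xi=M+2L-\Ecal(\bw_1),
\end{equation}
where
\[
M=\max_{\bw\in\Wcal}\Big(4(P-P_T)(au_{\bw})-Pu_{\bw}^2-P_Tu_{\bw}^2\Big),
\qquad L=J(\bw_1)-J(\bw^*).
\]

To bound $\Xi$, condition on the first $n-t$ examples, so that $\bw_1$ is
fixed. We treat the two random terms in turn:
\begin{itemize}
\item Let $0\leq\lambda\leq2^{-9}B^{-2}$. By Jensen's inequality, replacing $P$
  in $M$ by the average over an independent copy $T'$ of $T$ can only increase
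  $\E e^{\lambda tM}$. Next, exchange the $i$-th examples of $T$ and $T'$
  according to a random sign $\epsilon_i$, which leaves the quadratic terms
  unchanged. After multiplication by $t$, the maximum is at most
  $\omega_{K'}(2\epsilon\sigma')+\omega_K(-2\epsilon\sigma)$. Here $K,K'$ are
  the traces on $T,T'$ with center $\bw_1$, and $\sigma,\sigma'$ list the
  values of $a$ on $T,T'$. These values are at most $2B$ in magnitude. By
  Cauchy--Schwarz and \lemref{lem:basic}(a)--(c),
  \[
  \E e^{\lambda tM}\leq\E e^{8\lambda\omega_K(\epsilon\sigma)}
  \leq\E e^{16\lambda\Omega_K(\sigma)}
  \leq e^{64\lambda G}\left(Pe^{16\lambda\rho a^2}\right)^t .
  \]
  We have $16\lambda\rho a^2\leq1$, and $e^z\leq1+2z$ on $[0,1]$. Also,
  $Pa^2=R(\bw_1)\leq Y^2+\Ecal(\bw_1)$ because $\mathbf{0}\in\Wcal$, and
  $\rho tY^2\leq G$. Therefore,
  \[
  \log\E e^{\lambda tM}\leq96\lambda G+32\lambda\rho\,t\,\Ecal(\bw_1).
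  \]
\item We have $L=(P-P_T)\ell$, where $\ell$ is the loss of $\bw_1$ minus the
  loss of $\bw^*$. It satisfies $|\ell|\leq4B^2$ and
  \[
  P\ell^2\leq16B^2P\inner{\bw_1-\bw^*,\bx}^2\leq16B^2\Ecal(\bw_1),
  \]
  where the last step is the first-order optimality of $\bw^*$ over the convex
  set $\Wcal$. Since $e^z\leq1+z+z^2$ for $|z|\leq1$, we get
  $\log\E e^{\lambda tL}\leq16\lambda^2B^2t\,\Ecal(\bw_1)$ for
  $0\leq\lambda\leq1/(4B^2)$.
\end{itemize}
Apply Cauchy--Schwarz, and use these bounds at $2\lambda$ and $4\lambda$
respectively. For $0\leq\lambda\leq2^{-10}B^{-2}$, we obtain
\begin{equation}\label{eq:xi}
\log\E e^{\lambda t\Xi}
\leq96\lambda G+\lambda t\,\Ecal(\bw_1)\left(32\rho+128\lambda B^2-1\right)
\leq96\lambda G.
\end{equation}
The final bound is deterministic, so it also holds unconditionally.

The induction hypothesis applies to $\Delta_1$ directly, and to $\Delta_2$
after conditioning on $T$. Let
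\[
\theta_1=\frac{13n}{16(n-t)},\qquad\theta_2=\frac{2n}{16(n-t)},\qquad
\theta=\theta_1+\theta_2\leq\frac{30}{31},
\]
and note that $\frac{n}{16t}\leq4$. Multiply \eqref{eq:rec} by $\lambda_0n$,
and apply H\"older's inequality with weights $\theta_1,\theta_2,1-\theta$. The
third factor is bounded by \eqref{eq:xi} with
$\lambda=\frac{\lambda_0n}{16t(1-\theta)}\leq124\lambda_0\leq2^{-10}B^{-2}$.
Thus the left-hand side of \eqref{eq:ind} is at most
\[
\left(\tfrac{30}{31}\cdot12000+4\cdot96\right)\lambda_0G\leq12000\,\lambda_0G .\qedhere
\]
\end{proof}

Our first lower bound is a version of the one-dimensional construction of
\citet{shamir} that keeps track of the confidence level.

\begin{theorem}\label{thm:one}
For any $\delta\in(0,1/4]$, we have
$V_{m,\delta}\geq\frac1{128}\min\left\{Y^2,\frac{B^2\log(1/\delta)}{m}\right\}$.
\end{theorem}
\begin{proof}
Let $\gamma=\frac18\min\{Y^2/B^2,\log(1/\delta)/m\}\leq\frac18$, and consider
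two distributions on $\Xcal\times[-Y,Y]$:
\begin{itemize}
\item Under $\Dcal_0$, the example is always
  $(\sqrt\gamma\,\bx_0,\sqrt\gamma\,B)$.
\item Under $\Dcal_1$, it is the same example with probability $1-\gamma$, and
  $(\bx_0,0)$ otherwise.
\end{itemize}
In terms of $a=\inner{\bw,\bx_0}$, the risks are $\gamma(a-B)^2$ and
$(1-\gamma)\gamma(a-B)^2+\gamma a^2$. The first is minimized at $B$ and the
second at a point of $[0,B/2]$, and both values of $a$ are attained in $\Wcal$.
So the excess risk is at least $\gamma B^2/16$ under $\Dcal_0$ if $a\leq3B/4$,
and under $\Dcal_1$ if $a>3B/4$.

On the training set produced by $\Dcal_0$, any algorithm makes one of these two
choices with probability at least $1/2$. Under $\Dcal_1$, that training set has
probability $(1-\gamma)^m\geq e^{-2\gamma m}\geq\delta^{1/4}$. Since
$\frac12\delta^{1/4}>\delta$, the result follows.
\end{proof}

The second lower bound requires two lemmas. The first shows that fixing the
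prediction at $\bx_0$ preserves a constant fraction of the complexity.

\begin{lemma}\label{lem:slice}
Let $K$ be a trace with instances $\bx_1,\ldots,\bx_n$, and suppose that
$\Gamma=\Omega_K(\sigma)\geq128\norm{\sigma}_\infty^2>0$. Then there is some
$\bv'\in\Wcal$ such that
\[
K'=\left\{(\inner{\bw-\bv',\bx_i})_{i=1}^n~:~\bw\in\Wcal,~\inner{\bw-\bv',\bx_0}=0\right\}
\]
satisfies $\Omega_{K'}(\sigma)\geq\Gamma/512$.
\end{lemma}
\begin{proof}
Let $\bv$ be the center of $K$, and let $Q$ be the matrix with rows
$\bx_1,\ldots,\bx_n$. Put $e=\epsilon\sigma$, $Z=\omega_K(e)$, and
$\Wcal'=\{\bw\in\Wcal:\norm{Q(\bw-\bv)}^2\leq2\Gamma\}$. If $Z\leq2\Gamma$,
choose $\bw=\bw(\epsilon)\in\Wcal$ so that $Q(\bw-\bv)$ is the maximizer in
$\omega_K(e)$. Otherwise, let $\bw=\bv$. By \lemref{lem:basic}(a),(b), we have
$\bw\in\Wcal'$ and
\[
\E\inner{e,Q(\bw-\bv)}\geq\frac12\E[Z\one_{Z\leq2\Gamma}]
\geq\frac\Gamma2-\frac{\mathrm{Var}(Z)}{\Gamma}
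\geq\frac\Gamma2-8\norm{\sigma}_\infty^2,
\]
where we used $Z\one_{Z>2\Gamma}\leq2(Z-\Gamma)^2/\Gamma$.

Let $\bw_+$ and $\bw_-$ maximize and minimize $\inner{\cdot,\bx_0}$ over
$\Wcal'$. Put $\bv'=(\bw_++\bw_-)/2$ and $\bb=(\bw_+-\bw_-)/2$, so that
$\norm{Q\bb}^2\leq2\Gamma$. There is some $\tau=\tau(\epsilon)\in[-1,1]$ with
$\inner{\bw-\bv'+\tau\bb,\bx_0}=0$. The midpoint of $\bw$ and $\bv'+\tau\bb$
lies in $\Wcal'$, as does $\bv'$. Hence $u=\frac12Q(\bw-\bv'+\tau\bb)$ lies in
$K'$, and $\norm{u}^2\leq8\Gamma$. Since $\E e=0$ and
$\E|\inner{e,Q\bb}|\leq\norm{\sigma}_\infty\sqrt{2\Gamma}$,
\[
\E\inner{e,u}\geq\frac12\left(\frac\Gamma2-8\norm{\sigma}_\infty^2
-\norm{\sigma}_\infty\sqrt{2\Gamma}\right)\geq\frac\Gamma8 .
\]
Substituting $u/64\in K'$ for the maximizer gives
$\Omega_{K'}(\sigma)\geq\Gamma/256-\Gamma/512$.
\end{proof}

The second lemma shows that a small random part of the noise can only account
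for a small part of $G$. This is what lets us turn a difference of two
complexities, as in the lower bound of \citet{lrs}, into a single one.

\begin{lemma}\label{lem:sparse}
Let $(K,\sigma)$ be admissible and let $k\geq1$ be an integer. Let $H$ be a
random set of coordinates, independent of $\epsilon$, with
$\Pr(i\in H)\leq k^{-3}$ for all $i$. Then
\[
\E[\omega_K(\epsilon\sigma\one_H)]\leq96\,G/k.
\]
\end{lemma}
\begin{proof}
Let $e=\epsilon\sigma\one_H$ and $\Gamma=\E[\omega_K(e)]$. We will build a new
trace whose complexity is of order $k\Gamma$, and compare it with $G$.

Let $\hat u$ be the maximizer in $\omega_K(e)$, and let $u=\hat u-\E\hat u$.
Since $\E\hat u\in K$, the set $K_0=K-\E\hat u$ is a trace with the same
instances and a new center. By \lemref{lem:basic}(a) and $\E e=0$,
\[
u\in K_0,\qquad\E u=0,\qquad\E\norm{u}^2\leq\Gamma,\qquad\E\inner{e,u}\geq\Gamma/2 .
\]
Take independent copies $(H_j,e^j,u^j)$ of $(H,e,u)$ for $j=1,\ldots,k$, and
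put $\bar u=\frac1{8k}\sum_ju^j\in K_0$. Then
$\E\sum_j\inner{e^j,\bar u}\geq\Gamma/16$. For $l\neq l'$, at least one of
$l,l'$ differs from $j$, so $\E[\one_{i\in H_j}u_i^lu_i^{l'}]=0$. Therefore,
\[
\E\sum_j\sum_{i\in H_j}\bar u_i^2
=\frac1{64k^2}\sum_{i,j,l}\E[\one_{i\in H_j}(u^l_i)^2]
\leq\frac{k+k^2\cdot k^{-3}}{64k^2}\,\E\norm{u}^2\leq\frac{\Gamma}{32k}.
\]

Given $H_1,\ldots,H_k$, form a list that contains $k^2$ copies of
$(\bx_i,\sigma_i)$ for every pair $(j,i)$ with $i\in H_j$. Let
$(\tilde K,\tilde\sigma)$ be the resulting trace and noise levels, using the
center of $K_0$. Given the sets $H_j$, the vector $\bar u$ is a function of
independent signs, one for each pair $(j,i)$. We apply \lemref{lem:basic}(d)
with $r=k^2$, and then average over the sets, to get
\[
\E[\Omega_{\tilde K}(\tilde\sigma)]\geq k\cdot\frac\Gamma{16}-k^2\cdot\frac{\Gamma}{32k}
=\frac{k\Gamma}{32}.
\]
On the other hand, the expected length of the list is at most $m$, and
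$\E\norm{\tilde\sigma}^2\leq mY^2$. By \lemref{lem:basic}(c) and
$\lceil z\rceil\leq1+z$, the left-hand side is at most $3G$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. If
$G\geq2^{21}\min\{B^2,mY^2\}$, then for any algorithm there is a distribution
under which $\Pr(\Ecal(\hat\bw)\geq c\,\Ccal_m)\geq1/2$.
\end{theorem}
\begin{proof}
Choose an admissible pair $(K,\sigma)$, with instances $\bx_1,\ldots,\bx_m$,
such that $\Omega_K(\sigma)\geq G/2$. Note that
$\norm{\sigma}_\infty^2\leq\min\{B^2,mY^2\}\leq2^{-21}G$. \lemref{lem:slice}
provides $\bv'$ and $K'$ with $\Omega_{K'}(\sigma)\geq2^{-10}G$. Define
\[
\bar\bw=\tfrac34\bw_0+\tfrac14\bv',\qquad
\bar a=\frac{\inner{\bar\bw,\bx_0}}{B}\in\left[\tfrac12,1\right],\qquad
\bz_i=\frac13\left(\bx_i-\frac{\inner{\bar\bw,\bx_i}}{\bar aB}\,\bx_0\right).
\]
Then $\inner{\bar\bw,\bz_i}=0$. Also $\bz_i\in\Xcal$, since $\Xcal$ is convex
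and symmetric and $|\inner{\bar\bw,\bx_i}|\leq2\bar aB$.

Let $k=2^{29}$ and $\alpha=k^{-3}$. Draw $\epsilon\in\{-1,+1\}^m$ uniformly at
random, and let $\Dcal_\epsilon$ be the following distribution over examples:
\begin{itemize}
\item For each $i=1,\ldots,m$, with probability $\alpha/m$, the example is
  $\left(\frac12\left(\bz_i-\frac{\epsilon_i\sigma_i}{B}\bx_0\right),0\right)$.
  We call this an example of type $i$.
\item With probability $\alpha$, it is $\left(\frac{Y}{2B}\bx_0,y_0\right)$,
  where $y_0=\frac{\bar a}{2}\left(Y+\frac{\norm{\sigma}^2}{mY}\right)\in[0,Y]$.
\item With the remaining probability, it is $(\mathbf{0},0)$.
\end{itemize}
All of these examples lie in $\Xcal\times[-Y,Y]$. Put $e=\epsilon\sigma$. For
$\bw\in\Wcal$, write $a=\inner{\bw,\bx_0}/B\in[-1,1]$ and
$u=(\inner{\bw,\bz_i})_{i=1}^m$. Expanding the squares,
\[
\frac{4m}{\alpha}R(\bw)=\norm{u}^2-2a\inner{e,u}+\psi(a),\qquad
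\psi(a)=a^2\norm{\sigma}^2+m(Ya-2y_0)^2 .
\]
Our choice of $y_0$ makes $\bar a$ the minimizer of $\psi$. Hence the gain
$g(\bw)=\psi(\bar a)-\frac{4m}\alpha R(\bw)$ satisfies
\begin{equation}\label{eq:gain}
g(\bw)\leq2a\inner{e,u}-\norm{u}^2,\qquad\text{with equality if }a=\bar a .
\end{equation}

We first show that the best predictor has a large gain. Let $u'$ be the
maximizer in $\omega_{K'}(e)$, and let $\bw'\in\Wcal$ be a corresponding
predictor, so that $\inner{\bw'-\bv',\bx_0}=0$. The predictor
$\frac34\bw_0+\frac14\bw'=\bar\bw+\frac14(\bw'-\bv')$ lies in $\Wcal$, and has
$a=\bar a$ and $u=u'/12$. Since $\inner{e,u'}\geq0$ and $\bar a\geq1/2$,
\[
g(\bw^*)\geq\frac{\inner{e,u'}}{12}-\frac{\norm{u'}^2}{144}\geq\frac{\omega_{K'}(e)}{24}.
\]
By \lemref{lem:basic}(b) and Chebyshev's inequality, the event
$\omega_{K'}(e)<\frac12\Omega_{K'}(\sigma)$ has probability at most
$32\norm{\sigma}_\infty^2/\Omega_{K'}(\sigma)\leq1/4$. Thus
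\begin{equation}\label{eq:best}
\Pr\left(g(\bw^*)\geq2^{-16}G\right)\geq3/4 .
\end{equation}

We now show that the algorithm has a small gain. Let $H$ be the set of types
$i$ that were drawn in the training set. It is independent of $\epsilon$, and
$\Pr(i\in H)\leq\alpha=k^{-3}$. Write $e=e'+e''$, where $e'=e\one_H$. Let $a,u$
correspond to $\hat\bw$. Then $u$ lies in the trace $K_z$ with center
$\mathbf{0}$ and instances $\bz_1,\ldots,\bz_m$, and $(K_z,\sigma)$ is
admissible. By \eqref{eq:gain} and \lemref{lem:basic}(a),
\begin{align*}
g(\hat\bw)&\leq\left(2|\inner{e',u}|-\tfrac12\norm{u}^2\right)
+\left(2|\inner{e'',u}|-\tfrac12\norm{u}^2\right)\\
&\leq2\omega_{K_z}(e')+2\omega_{K_z}(-e')+\frac{2\inner{e'',u}^2}{\norm{u}^2},
\end{align*}
with the convention $0/0=0$. By \lemref{lem:sparse}, the first two terms have
total expectation at most $384G/k$. Given $H$, the training set and the
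algorithm's randomness, the vector $u$ is fixed, while the signs outside $H$
are still independent and uniform. So the last term has expectation at most
$2\norm{\sigma}_\infty^2$. The right-hand side is therefore a nonnegative
variable with mean at most $(384/k+2^{-20})G\leq2^{-19}G$. By Markov's
inequality, $g(\hat\bw)\leq2^{-17}G$ with probability at least $3/4$.

Together with \eqref{eq:best}, this shows that with probability at least $1/2$,
\[
\Ecal(\hat\bw)=\frac{\alpha}{4m}\big(g(\bw^*)-g(\hat\bw)\big)\geq2^{-19}\alpha\,\Ccal_m .
\]
This probability is averaged over $\epsilon$, so the same holds for some fixed
$\epsilon$.
\end{proof}

It remains to put the three bounds together.

\begin{proof}[Proof of \thmref{thm:main}]
The zero predictor has excess risk at most $Y^2$. This gives both upper bounds
when $\Ccal_m>Y^2/64$. Otherwise, they follow by using either the zero
predictor or \thmref{thm:upper}, whichever has the better guarantee.

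For the lower bounds, we claim that $V_{m,\delta}\gtrsim\Ccal_m$. If
$G\geq2^{21}\min\{B^2,mY^2\}$, this follows from \thmref{thm:lower}. Otherwise,
$\Ccal_m\lesssim\min\{Y^2,B^2/m\}$, and it follows from \thmref{thm:one}.
Averaging the claim with \thmref{thm:one} gives the stated lower bound on
$V_{m,\delta}$. Finally, Markov's inequality gives
$V_m\geq\frac14V_{m,1/4}\gtrsim\Ccal_m$.
\end{proof}

\section{Proof of Corollary \ref{cor:rates}}

Let $N=mY^2/B^2\leq m$. By \thmref{thm:main}, we need to show that
$G/B^2\asymp\min\{N,d,\kappa\sqrt N\}$ in part 1, and that
$G/B^2\asymp N^{1/(2s+1)}$ in part 2. In part 2 we set $p=q=2$.

We begin with the upper bounds. \lemref{lem:basic}(e) gives $G/B^2\leq N$. For
an admissible pair $(K,\sigma)$, let $Q$ be the matrix with rows $c_i\bx_i$,
where $c_i=\sigma_i/B$. Then $|c_i|\leq1$ and $\sum_ic_i^2\leq N$. Multiplying
the $i$-th quadratic term by $c_i^2$ can only increase the maximum, so
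$\omega_K(\epsilon\sigma)\leq B^2F(\epsilon)$, where
\begin{equation}\label{eq:dual}
F(e)=\max_{\norm{\bw}_p\leq2}\left(2\inner{e,Q\bw}-\norm{Q\bw}^2\right)
\leq\norm{h}^2+4\norm{Q^\top(e-h)}_q\qquad\text{for every }h.
\end{equation}
Let $\nu_j$ be the Euclidean norm of the $j$-th column of $Q$. We use four
choices of $h$:
\begin{itemize}
\item Taking the projection of $\epsilon$ on the column space of $Q$ gives
  $\E F(\epsilon)\leq d$.
\item Taking $h=0$ gives $\E F(\epsilon)\leq4\E\norm{Q^\top\epsilon}_q$. If
  $q\leq2$, comparing with the Euclidean norm gives
  $\E\norm{Q^\top\epsilon}_q\leq d^{1/q-1/2}\sqrt N$. Moreover,
  \[
  \E\norm{Q^\top\epsilon}_q\leq\norm{\nu}_q\leq\Big(\sum_i|c_i|^q\Big)^{1/q}
  \leq m^{1/q-1/2}\sqrt N .
  \]
  If $q\geq2$, the triangle inequality in $\ell_{q/2}$ gives
  $\norm{\nu}_q\leq\sqrt N$. For finite $q$, Khintchine's inequality then gives
  $\E\norm{Q^\top\epsilon}_q\leq\sqrt{qN}$.
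\item For the logarithmic bound, let $q\geq2$ and let $\zeta$ be a standard
  Gaussian vector. By Jensen's inequality and \lemref{lem:basic}(a),
  $\E F(\epsilon)\leq\E F(\sqrt{\pi/2}\,\zeta)\leq\frac\pi2\E F(\zeta)$. Put
  $t^2=2\log(e+d/\sqrt N)$, and let $S$ be the set of vectors $z$ with
  $|(Q^\top z)_j|\leq t\nu_j$ for all $j$. The Gaussian measure of an
  intersection of symmetric slabs is at least the product of their measures
  \citep{sidak}. Hence
  $\Pr(\zeta\in S)\geq(1-e^{-t^2/2})^d\geq e^{-2\sqrt N}$. The transportation
  inequality $W_2^2\leq2D_{kl}$ for the standard Gaussian measure
  \citep{talagrand}, applied to $\zeta$ conditioned on $S$, gives
  \[
  \E[\mathrm{dist}(\zeta,S)^2]\leq2\log\frac1{\Pr(\zeta\in S)}\leq4\sqrt N .
  \]
  Choosing $h$ so that $\zeta-h$ is the projection of $\zeta$ on $S$ yields
  $\E F(\zeta)\leq4(1+t)\sqrt N$.
\item In part 2, let $D=\lfloor N^{1/(2s+1)}\rfloor$, and let $h$ be the
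  projection of $\epsilon$ on the span of the first $D$ columns. Then
  $\E\norm{h}^2\leq D$, and
  \[
  \E\norm{Q^\top(\epsilon-h)}^2\leq\sum_{j>D}\nu_j^2\leq N(D+1)^{1-2s}\leq N^{2/(2s+1)}.
  \]
\end{itemize}
Together with \eqref{eq:dual}, these prove the upper bounds.

For the lower bounds, suppose that a trace of length $D\leq m$ contains vectors
$u(\epsilon)$ with $\E\inner{\epsilon,u}\geq\gamma D$ and
$\norm{u}^2\leq4\gamma^2D$. Give each instance the noise level
$\sigma=\min\{B,Y\sqrt{m/D}\}\geq Y$, and repeat it
$r=\lfloor mY^2/(D\sigma^2)\rfloor\geq1$ times. The resulting pair is
admissible, and $r\sigma^2\geq mY^2/(2D)$. By \lemref{lem:basic}(d), applied to
$\eta u$ with $\eta=\min\{1,\sigma/(8\gamma\sqrt r)\}$, we have
$G\geq D\min\{\sigma^2/16,\sigma\gamma\sqrt r/2\}$. Therefore,
\begin{equation}\label{eq:shatter}
G/B^2\gtrsim\min\left\{N,~D,~\frac\gamma B\sqrt{ND}\right\}.
\end{equation}
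We apply this to three traces, all with center $\mathbf{0}$:
\begin{itemize}
\item For $p\geq2$, take $D=\min\{d,m\}$ standard basis vectors, and
  $u=\gamma\epsilon$ with $\gamma=BD^{-1/p}$. Since $N\leq m$,
  \eqref{eq:shatter} is the required bound.
\item In part 2, take the first $D=\lfloor N^{1/(2s+1)}\rfloor$ standard basis
  vectors, scaled by $D^{1/2-s}$, and $u=\gamma\epsilon$ with $\gamma=BD^{-s}$.
  The minimum in \eqref{eq:shatter} then equals $D$.
\item For $p<2$, we may assume $N\geq1$ and $d\geq4$, since otherwise
  \lemref{lem:basic}(e) suffices. Let $b=\lfloor\min\{\kappa^2,N\}\rfloor$.
  Then $1\leq b\leq q$ and
  $2^b\leq(e+d/\sqrt N)^{\log2}\leq\min\{d,e+d/\sqrt N\}$. Let $a$ be the
  largest power of two that is at most $\min\{N/b,d/2^b\}$, and let $U$ be an
  $a\times a$ Hadamard matrix. Index $a2^b$ of the coordinates by
  $(j,\xi)\in\{1,\ldots,a\}\times\{-1,+1\}^b$, and define $D=ab$ instances of
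  unit $\ell_q$ norm by
  \[
  \bx_{i,l}(j,\xi)=(a2^b)^{-1/q}\,U_{ij}\,\xi_l,\qquad i\leq a,~l\leq b.
  \]
  Given signs $\epsilon_{i,l}$, let $\xi^j_l\in\{-1,+1\}$ be the sign of
  $\sum_iU_{ij}\epsilon_{i,l}$, with ties broken arbitrarily. Let $\bw$ equal
  $Ba^{-1/p}2^{b/q-1}$ on the $a$ coordinates $(j,\xi^j)$, and zero elsewhere.
  Then $\norm{\bw}_p\leq B$, and its predictions are
  $u_{i,l}=\frac B{2a}\sum_jU_{ij}\xi^j_l$. They satisfy $\norm{u}^2=B^2b/4$
  and $\E\inner{\epsilon,u}=Bb\mu_a/2\geq Bb\sqrt a/4$. So we may take
  $\gamma=B/(4\sqrt a)$, and \eqref{eq:shatter} gives
  $G/B^2\gtrsim\min\{N,ab,\sqrt{Nb}\}$. Finally,
  \[
  ab\geq\tfrac12\min\{N,bd/2^b\}\gtrsim\min\{N,d,b\sqrt N\}
  \quad\text{and}\quad
  b\sqrt N\geq\sqrt{Nb}\gtrsim\min\{N,\kappa\sqrt N\},
  \]
  which completes the proof.\qed
\end{itemize}

\end{document}
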